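# Minimal Identification in All Kolmogorov Numberings at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine identifies a computable function minimally if it infers, from the graph, the least program for the function in a given numbering. Freivalds and Jain showed that in each Kolmogorov numbering finite identification, co-learning and identification in the limit of minimal programs have strictly increasing power. Their separating classes depend on the numbering. We show that the same classes can serve for all Kolmogorov numberings, with the negative half of each separation holding in all Gödel numberings. We extend these separations to every constructive ordinal bound on mind changes.

We also determine how far the Kolmogorov property can be relaxed. For a nondecreasing recursive $g$ with $g(n)>n$, consider the numberings into which every computable numbering has a recursive translation of size $O(g)$. If $\liminf g(n)/n$ is finite, the separations hold in all of them, with common witnesses. Otherwise, in one of them only finite classes are minimally identifiable. Finally, for each of the three original criteria, we characterize the classes which are minimally identifiable in every Kolmogorov numbering.

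## 1 Introduction

In Gold's model of learning [Gol67], a machine reads the values $f(0),f(1),\ldots$ of a recursive function and issues programs. It **Ex**-identifies $f$ if these programs stabilize on one which computes $f$. In **FIN**-identification the first program must already be correct. Between the two lie the criteria $\mathbf{Ex}_a$ of Freivalds and Smith [FS93], where each mind change lowers an ordinal counter that starts at $a$. In co-learning [FKS94] the machine erases programs, and must erase all except one, which computes $f$. Section 3 gives the definitions.

Freivalds [Fre75] added the requirement that the program found be the least program for $f$ in a numbering $\psi$. We write $\mathbf{Min}_\psi\mathbf I$ for this version of a criterion $\mathbf I$. He found a Gödel numbering in which only finite classes can be so identified. He later showed that this cannot happen in a Kolmogorov numbering, that is, one into which every computable numbering translates with linear growth of indices [Fre91]. The main theorem of Freivalds and Jain [FJ95] is that, for each Kolmogorov numbering $\psi$,

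$$\mathbf{FINITE}\subset\mathbf{Min}_\psi\mathbf{FIN}\subset\mathbf{Min}_\psi\mathbf{CoLearn}\subset\mathbf{Min}_\psi\mathbf{Ex}.$$

Their separating classes are chosen after $\psi$ is given. Jain [Jai95] constructed one infinite class which lies in $\mathbf{Min}_\psi\mathbf{Ex}$ for every Kolmogorov numbering $\psi$. This is the closest earlier result to ours, and it concerns the two ends of the chain. Co-learning of minimal programs, with several more liberal variants, was studied further in [JKW96, JKLWZ00].

We obtain common witnesses for every step of the chain, and for a transfinite family of further separations. Theorem 1 provides classes with the following properties in *every* Kolmogorov numbering $\psi$. Only the learner depends on $\psi$.

- For each ordinal notation $a$, one class lies in $\mathbf{Min}_\psi\mathbf{Ex}_a\cap\mathbf{Min}_\psi\mathbf{CoLearn}$. It cannot be learned with a smaller ordinal bound, even by programs of arbitrary size.
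- One class lies in $\mathbf{Min}_\psi\mathbf{CoLearn}$ and is not a finite union of classes learnable with ordinal bounds. The corresponding result of [FJ95] excludes a single **FIN**-learner.
- For each $n\ge1$, one class lies in $\mathbf{Min}_\psi\mathbf{Ex}_n$ and is not a union of $n$ classes co-learnable by nearly minimal programs, in any Gödel numberings. The number $n$ is optimal. The corresponding result of [FJ95] allows unboundedly many mind changes, and excludes a single co-learner of minimal programs in a Kolmogorov numbering.

These results extend to translations of size $O(g)$ whenever $\liminf g(n)/n<\infty$, and Theorem 2 shows that this condition is necessary. Theorem 3 shows that common witnesses cannot be obtained by working in a weakest Kolmogorov numbering, since there is none. Theorem 4 characterizes, for **FIN**, **CoLearn** and **Ex**, the classes minimally identifiable in all Kolmogorov numberings. It implies that our witnesses cannot be recursively enumerable classes.

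The proofs start from Freivalds' counting argument [Fre91, FJ95], which confines a minimal program to a list of bounded length. We regard its position in the list as a colour. Each numbering gives one colouring, and we thin out a class, as in the construction of a cohesive set, until all these colourings become computable on it. The main task is to keep the class hard for the weaker criterion during the thinning.

## 2 Notation

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, $\mathcal R$ is the set of total recursive functions, and $\subset$ denotes proper inclusion. **FINITE** is the family of finite subsets of $\mathcal R$. The halting problem is $\emptyset'$.

INIT is the set of finite sequences of natural numbers, which we also view as finite functions. We write $f[n]$ for $(f(0),\ldots,f(n-1))$. For $\sigma\in\mathrm{INIT}$, $|\sigma|$ is its length and $\mathrm{zeroext}(\sigma)$ is its total extension by zeros. Its last nonzero entry is $\mathrm{last}(\sigma)$, with value $0$ if there is none.

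A *numbering* $\psi$ is a uniformly partial recursive sequence $\psi_0,\psi_1,\ldots$. We put $\mathrm{MinProg}_\psi(f)=\min\{i\mid\psi_i=f\}$. A *translation* of $\beta$ into $\psi$ is a recursive $h$ with $\psi_{h(i)}=\beta_i$ for all $i$. A *Gödel numbering* is one into which every numbering has a translation.

A *bound* is a nondecreasing recursive function $g$ with $g(n)>n$ for all $n$. A numbering $\psi$ is *$g$-bounded* if every numbering has a translation $h$ into $\psi$ such that, for some constant $c$, $h(i)\le c\cdot g(i)$ for all $i$. The *Kolmogorov numberings* are the $(n+1)$-bounded ones, and they are $g$-bounded for every bound $g$. We fix an arbitrary Kolmogorov numbering $\varphi$.

$(O,<_O)$ is Kleene's system of ordinal notations, and $|a|$ is the ordinal denoted by $a$. For $a\in O$, the set $\{b\mid b\le_O a\}$ is well ordered by $<_O$ and has exactly one notation for each ordinal up to $|a|$. This set and its ordering are r.e. The unique notation for a finite ordinal $n$ is written $\underline n$.

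## 3 Learning Paradigms

**Definition 1** [Gol67] A *learning machine* is a total recursive map $\mathbf M:\mathrm{INIT}\to N\cup\{?\}$ such that, if $\mathbf M(\sigma)\ne{?}$, then $\mathbf M(\tau)\ne{?}$ for all $\tau\supseteq\sigma$.

### 3.1 Identification in the Limit

**Definition 2** [Gol67] $\mathbf M$ **Ex**-*converges* on $f$ to $p$ if $\mathbf M(f[n])=p$ for almost all $n$. A class $\mathcal C\subseteq\mathcal R$ is in **Ex** if some machine **Ex**-converges on each $f\in\mathcal C$ to a $\varphi$-program for $f$.

We fix an effective list $\mathbf M_0,\mathbf M_1,\ldots$ of machines with the following property: for each machine $\mathbf M$, some $\mathbf M_i$ converges wherever $\mathbf M$ does, and to the same value. Such a list is obtained by the usual delayed simulation [OSW86].

### 3.2 Finite Identification and Mind Changes

**Definition 3** [FS93] Let $a\in O$. An *$a$-counter* for $\mathbf M$ is a recursive map $F:\mathrm{INIT}\to\{b\mid b\le_O a\}$ such that $F(\sigma x)\le_O F(\sigma)$ for all $\sigma$ and $x$, with strict inequality if ${?}\ne\mathbf M(\sigma)\ne\mathbf M(\sigma x)$.

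We define $\mathbf{Ex}_a$-convergence and $\mathbf{Ex}_a$ by restricting Definition 2 to machines with an $a$-counter. We write $\mathbf{Ex}_n$ for $\mathbf{Ex}_{\underline n}$, and **FIN** for $\mathbf{Ex}_0$.

### 3.3 Colearnability

**Definition 4** [FKS94] $\mathbf M$ *erases* $i$ on a sequence or function if it outputs $i$ on some initial segment of it. It **CoLearn**-*converges* on $f$ to $p$ if $p$ is the only number which it does not erase on $f$.

To specify such a machine it suffices to give an r.e. condition, in $i$ and the data seen, for erasing $i$. The machine dovetails these tests and repeats its last output while waiting.

### 3.4 Minimal Identification

**Definition 5** Let $\mathbf I$ be **Ex**, $\mathbf{Ex}_a$ or **CoLearn**, and let $\mathcal C\subseteq\mathcal R$.

(a) [Fre75, FJ95] $\mathcal C\in\mathbf{Min}_\psi\mathbf I$ if some machine $\mathbf I$-converges on each $f\in\mathcal C$ to $\mathrm{MinProg}_\psi(f)$.

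(b) $\mathbf{All}_g\mathbf I$ is the intersection of $\mathbf{Min}_\psi\mathbf I$ over all $g$-bounded $\psi$. We omit $g$ when $g(n)=n+1$.

(c) $\mathcal C\in\mathbf{MCoLearn}$ if there are a Gödel numbering $\eta$, a recursive $h$, and a machine which **CoLearn**-converges on each $f\in\mathcal C$ to an $\eta$-program $p\le h(\mathrm{MinProg}_\eta(f))$ for $f$.

Part (c) is co-learning of nearly minimal programs. For every Gödel numbering $\eta$ and all $b\le_O a$, the definitions give

$$\begin{gathered}\mathbf{FINITE}\subseteq\mathbf{Min}_\eta\mathbf{FIN}\subseteq\mathbf{Min}_\eta\mathbf{CoLearn}\subseteq\mathbf{Min}_\eta\mathbf{Ex},\\ \mathbf{Min}_\eta\mathbf{FIN}\subseteq\mathbf{Min}_\eta\mathbf{Ex}_b\subseteq\mathbf{Min}_\eta\mathbf{Ex}_a\subseteq\mathbf{Min}_\eta\mathbf{Ex}.\end{gathered}\tag{1}$$

Also $\mathbf{Min}_\eta\mathbf{Ex}_a\subseteq\mathbf{Ex}_a$ and $\mathbf{Min}_\eta\mathbf{CoLearn}\subseteq\mathbf{MCoLearn}$.

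## 4 Results

### 4.1 A Tree of Functions

In this subsection and the next, $g$ is a bound with $\liminf g(n)/n<\infty$. Choose a constant $d$ and a recursive sequence $n_0,n_1,\ldots$ with $n_0\ge1$, $n_{m+1}\ge2n_m$ and $g(n_m)\le dn_m$. The *blocks*

$$B_m=\{k\mid n_m/2<k\le n_m\}$$

are pairwise disjoint, and $\mathrm{card}(B_m)\ge n_m/2$. Recursively assign to each block a triple $(j,e,b)\in N^3$, so that every triple is used infinitely often. For $k$ in the block, we call $j$ the *parent*, $e$ the *delay* and $b$ the *label* of $k$.

We define *nodes* inductively. The root $0$ is a node, and $\sigma_0$ is the empty sequence. A block $B_m$ with triple $(j,e,b)$ is *active* if $j$ is a node, $j<\min B_m$, and $\varphi_e(m)$ is defined. In that case every $k\in B_m$ is a node, and

$$\sigma_k=\sigma_j\,0^{\varphi_e(m)}\,k.$$

Let $f_k=\mathrm{zeroext}(\sigma_k)$ for nodes $k$, and let $f_k$ be the empty function otherwise. Since $k\mapsto\sigma_k$ is partial recursive, $f_0,f_1,\ldots$ is a numbering.

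For a node $k$, the values $\mathrm{last}(f_k[n])$ run through the path from the root to $k$, and then stay at $k$. In particular, distinct nodes give distinct functions. We identify a set $S$ of nodes with the class $\{f_k\mid k\in S\}$.

List all $g$-bounded numberings as $\psi^0,\psi^1,\ldots$. The list need not be effective. Since $g(k)\le dn_m$ on $B_m$, for each $r$ there is an integer $c_r$ such that $\mathrm{MinProg}_{\psi^r}(f_k)<c_rn_m$ for all $m$ and all nodes $k\in B_m$. For such $k$ put

$$L_r(k)=\{i<c_rn_m\mid\sigma_k\subseteq\psi^r_i\}.$$

This set contains $\mathrm{MinProg}_{\psi^r}(f_k)$. For fixed $r$ it is r.e. uniformly in $k$, and we fix a uniform enumeration without repetitions. Let $K_r=2^{r+3}c_r$.

The root is *good*. Any other node $k$ is *good* if its parent is good and

(G1) $\mathrm{card}(L_r(k))\le K_r$ for every $r$;

(G2) $k<4(\mathrm{MinProg}_\varphi(f_k)+1)$.

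**Lemma 1** *Every active block with a good parent contains a good node.*

PROOF. The sequences $\sigma_k$, $k\in B_m$, are distinct and of equal length. So for each $r$ the sets $L_r(k)$, $k\in B_m$, are disjoint. Fewer than $c_rn_m/K_r=n_m/2^{r+3}$ of them have more than $K_r$ elements. Summing over $r$, fewer than $n_m/4$ nodes of the block violate (G1).

A node violating (G2) has $\mathrm{MinProg}_\varphi(f_k)+1\le n_m/4$. There are at most $n_m/4$ such nodes, since the functions are distinct. As $\mathrm{card}(B_m)\ge n_m/2$, some node satisfies both conditions. ∎

For a good node $k\ne0$, let $\chi_r(k)\in\{1,\ldots,K_r\}$ be the position of $\mathrm{MinProg}_{\psi^r}(f_k)$ in the enumeration of $L_r(k)$. Put $\chi_r(0)=1$.

Fix a $\varphi$-program $e_0$ for the identity function. A node is *slow* if all nonroot nodes on its path, itself included, have delay $e_0$.

For $a\in O$, let $X_a$ consist of the good nodes whose path has strictly $<_O$-decreasing labels when the root is given the label $a$. We use this label for the root whenever we work in $X_a$.

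A set $S$ of good nodes is *tame* if for every $r$ there is a partial recursive $\theta$ with $\theta(k)=\mathrm{MinProg}_{\psi^r}(f_k)$ for all $k\in S$.

**Lemma 2** *Let $S$ be tame.*

(a) *If $S$ consists of children of the root, then $S\in\mathbf{All}_g\mathbf{FIN}$.*

(b) *If $S\subseteq X_a$, then $S\in\mathbf{All}_g\mathbf{Ex}_a$.*

(c) *If $S$ consists of slow nodes, then $S\in\mathbf{All}_g\mathbf{CoLearn}$.*

PROOF. Fix $\psi=\psi^r$ and the corresponding $\theta$.

(a) Wait for the first nonzero value $k$, and output $\theta(k)$ when it has been computed.

(b) Start with no conjecture and with counter $a$. On input $\sigma$, let $k=\mathrm{last}(\sigma)$. Spend $|\sigma|$ steps on computing $\theta(k)$ and on verifying that the label of $k$ is $<_O$ the present counter. Before the first conjecture, use $\le_O$ in this test. If both tasks succeed, output $\theta(k)$ and set the counter to the label of $k$. Otherwise change nothing.

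This machine has an $a$-counter. On $f_k$ with $k\in S$, all values of $\mathrm{last}$ met before $k$ have labels above that of $k$. So the machine eventually outputs $\theta(k)$, and then keeps it.

(c) If $k\in B_m$ is slow, then $|\sigma_k|\le(m+1)^2\le(k+1)^2$, because the block numbers increase along its path. A translation of $\psi$ into $\varphi$ yields a nondecreasing recursive $h$ with $\mathrm{MinProg}_\varphi(f)\le h(\mathrm{MinProg}_\psi(f))$ for all $f\in\mathcal R$. Put $u(i)=(4h(i)+4)^2$. By (G2),

$$|\sigma_k|\le u(\mathrm{MinProg}_\psi(f_k))\quad\text{for all }k\in S.\tag{2}$$

On input $f$, erase $i$ as soon as one of the following is discovered:

- $f(x)\ne0$ for some $x\ge u(i)$;
- $\theta(\mathrm{last}(f[u(i)]))$ is defined and differs from $i$.

Let $f=f_k$ with $k\in S$. If $|\sigma_k|>u(i)$, then the first rule erases $i$, and by (2) $i$ is not the minimal program. If $|\sigma_k|\le u(i)$, then the first rule does not apply and $\mathrm{last}(f[u(i)])=k$. So $i$ is erased exactly when $i\ne\theta(k)$. ∎

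The next lemma produces tame sets. Suppose a set $X$ is divided into finitely many *parts*, and $\chi$ is a colouring of $X$ with finitely many colours. A *$\chi$-selection* is obtained by choosing one colour for each part, and keeping from each part the elements of the chosen colour.

**Lemma 3** *Let $X$ be a set of good nodes, divided into finitely many parts, such that a partial recursive function gives the part of each $k\in X$. Let $\mathcal L$ be a nonempty countable family of classes. Suppose that, for every finite colouring $\chi$ of $X$, some $\chi$-selection is contained in no member of $\mathcal L$. Then some tame $S\subseteq X$ is contained in no member of $\mathcal L$.*

*In particular, such an $S$ exists if $\mathcal L$ is closed under finite unions and no member of $\mathcal L$ contains $X$.*

PROOF. Form a tree whose level $r$ consists of those choices of colours, for the product colouring $(\chi_0,\ldots,\chi_r)$, whose selection is contained in no member of $\mathcal L$. Each level is finite and nonempty. Forgetting the last coordinate can only enlarge a selection, so it maps level $r+1$ into level $r$. König's lemma gives a path, with selections $Y_0\supseteq Y_1\supseteq\cdots$.

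Write $\mathcal L=\{\mathcal Z_0,\mathcal Z_1,\ldots\}$, choose $x_r\in Y_r-\mathcal Z_r$, and put $S=\{x_0,x_1,\ldots\}$. No member of $\mathcal L$ contains $S$.

For fixed $r$, almost all elements of $S$ lie in $Y_r$, and on $Y_r$ the value $\chi_r(k)$ depends only on the part of $k$. Hence we can compute $\chi_r(k)$ and enumerate $L_r(k)$ up to that position. A finite table handles the root and $S-Y_r$. Thus $S$ is tame.

For the last assertion use a single part. If every colour class were contained in a member of $\mathcal L$, then so would be $X$. ∎

### 4.2 Common Witnesses

We need lower bounds which survive finite colourings. For mind changes we use derived sets, whose connection with learning is known from [Aps94, LS06]. Lemmas 4 and 5 are standard, and we include proofs in the form needed.

Give the total functions the topology whose basic open sets are $\{f\mid\sigma\subseteq f\}$. For a class $Y$ and an ordinal $\gamma$, define by recursion

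$$D_\gamma(Y)=\{f\mid f\text{ is an accumulation point of }Y^{(\delta)}\text{ for every }\delta<\gamma\},\qquad Y^{(\gamma)}=Y\cap D_\gamma(Y).$$

These sets increase with $Y$ and decrease with $\gamma$. Induction on $\delta$ gives $(Y^{(\gamma)})^{(\delta)}\subseteq Y^{(\gamma+\delta)}$.

**Lemma 4** *If $Y\in\mathbf{Ex}_b$ and $\gamma>|b|$, then $Y^{(\gamma)}=\emptyset$.*

PROOF. Let $\mathbf M$ identify $Y$ with $b$-counter $F$. We show by induction on $\gamma$ that $f\in Y^{(\gamma)}$ implies $|F(f[n])|\ge\gamma$ for all $n$. It suffices to consider $n$ beyond the point of convergence on $f$. For each $\delta<\gamma$, some $f'\ne f$ in $Y^{(\delta)}$ extends $f[n]$. The machine must change its mind on $f'$ after $n$. So for large $n'$ we have $|F(f[n])|>|F(f'[n'])|\ge\delta$. ∎

**Lemma 5** *If $Z=Z_1\cup\cdots\cup Z_s$ and $x\in D_{\omega^\xi}(Z)$, then $x\in D_{\omega^\xi}(Z_j)$ for some $j$.*

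PROOF. For $\xi=0$ this is the pigeonhole principle. Let $\xi>0$, and suppose the conclusion fails. Then for some $\gamma<\omega^\xi$, a punctured open neighbourhood $U$ of $x$ misses every $Z_j^{(\gamma)}$.

For $y\in U$, let $\rho_j(y)\le\gamma$ be the least $\delta$ such that a neighbourhood of $y$ misses $Z_j^{(\delta)}$. Then $\rho_j(z)\le\rho_j(y)$ for all $z$ near $y$. If $y\in U\cap Z_j$, there is a largest $\delta$ with $y\in Z_j^{(\delta)}$, and $y$ is isolated in that set. In this case $\rho_j(z)\le\delta<\rho_j(y)$ for all $z\ne y$ near $y$.

Let $\rho$ be the natural (Hessenberg) sum of $\rho_1,\ldots,\rho_s$. For $y\in U\cap Z$ we have $\rho(z)<\rho(y)$ for all $z\ne y$ near $y$. By induction on $\delta$, it follows that $\rho\ge\delta$ on $U\cap Z^{(\delta)}$. But $\rho\le\gamma^*$, where $\gamma^*$ is the natural sum of $s$ copies of $\gamma$. So $U$ misses $Z^{(\gamma^*+1)}$. Since $\gamma^*+1<\omega^\xi$, this contradicts $x\in D_{\omega^\xi}(Z)$. ∎

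Against co-learners we use long delays. A child can leave its parent so late that the relevant small programs have already been erased.

**Lemma 6** *Let $\mathcal Z_1,\ldots,\mathcal Z_s\in\mathbf{MCoLearn}$ and $n\in N$. There is a path of $n+1$ good nodes, starting at the root and continuing with labels $\underline{n-1},\ldots,\underline0$, such that no $\mathcal Z_j$ contains two of its nodes.*

PROOF. Let $\mathbf M^j$ witness $\mathcal Z_j\in\mathbf{MCoLearn}$. The numbering $(f_k)$ translates into each of the Gödel numberings involved. So there is a nondecreasing recursive $H$ such that, for $f_k\in\mathcal Z_j$, the program left by $\mathbf M^j$ on $f_k$ is at most $H(k)$.

We prove a stronger statement by induction on $n$. There is a nondecreasing recursive $G_n$ such that a path as described starts at *every* good node $x$, with all its nodes at most $G_n(x)$. Take $G_0(x)=x$.

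Suppose $G_n$ is given. For $x\in N$ and $J\subseteq\{1,\ldots,s\}$, effectively find a program $e(x,J)$ which acts as follows on input $m$. It searches for, and outputs, a $t$ such that $f_x[t]$ is defined and each $\mathbf M^j$, $j\in J$, erases on $f_x[t]$ all but at most one of the numbers up to $H(G_n(n_m))$.

Let $m(x,J)$ be the least $m$ such that $x<\min B_m$ and $B_m$ has the triple $(x,e(x,J),\underline n)$. Finding $m(x,J)$ does not require running $e(x,J)$. Therefore

$$G_{n+1}(x)=\max\{G_n(n_{m(x',J)})\mid x'\le x,\ J\subseteq\{1,\ldots,s\}\}$$

is total recursive and nondecreasing.

Now let $x$ be good, and put $J=\{j\mid f_x\in\mathcal Z_j\}$ and $m=m(x,J)$. The search for $t$ succeeds, so $B_m$ is active. By Lemma 1 it contains a good node $y$. Take the path from $y$ given by the induction hypothesis. Each node $z$ on it satisfies $x<z\le G_n(n_m)\le G_{n+1}(x)$ and $f_x[t]\subseteq f_z$.

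Suppose $f_z\in\mathcal Z_j$ for some $j\in J$. The programs left by $\mathbf M^j$ on $f_x$ and on $f_z$ are both at most $H(G_n(n_m))$, and neither is erased on $f_x[t]$. So they coincide, contradicting $f_x\ne f_z$. Hence we may prefix $x$ to the path. ∎

**Theorem 1** *Let $g$ be a bound with $\liminf g(n)/n<\infty$, for example $g(n)=n+1$.*

(a) *$\mathbf{All}_g\mathbf{FIN}$ contains an infinite class.*

(b) *For every $a\in O$, some class in $\mathbf{All}_g\mathbf{Ex}_a\cap\mathbf{All}_g\mathbf{CoLearn}$ belongs to no $\mathbf{Ex}_b$ with $|b|<|a|$.*

(c) *Some class in $\mathbf{All}_g\mathbf{CoLearn}$ is not a finite union of classes from $\bigcup_{b\in O}\mathbf{Ex}_b$.*

(d) *For every $n\ge1$, some class in $\mathbf{All}_g\mathbf{Ex}_n$ is not a union of $n$ classes from $\mathbf{MCoLearn}$.*

(e) *If $|a|\ge\omega$, some class in $\mathbf{All}_g\mathbf{Ex}_a$ is not a finite union of classes from $\mathbf{MCoLearn}$.*

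Part (a) is included to complete the picture. Its version for **Ex** and Kolmogorov numberings is the theorem of [Jai95].

PROOF. We apply Lemma 3 to get a tame set, and then Lemma 2 to get the learners. In forming $\mathcal L$ from a criterion, we take for each machine the class of *all* functions on which it succeeds. For **MCoLearn** we do so for each triple $(\mathbf M,\eta,h)$. In this way $\mathcal L$ is always countable.

(a) Let $X$ be the set of good children of the root, which is infinite by Lemma 1. Take $\mathcal L=\mathbf{FINITE}$.

For (b) and (c), apply Lemma 1 to the infinitely many blocks with triple $(x,e_0,b)$. This gives:

$(*)$ For every label $b$, each slow good node $x$ is an accumulation point of its slow good children with label $b$.

(b) We may assume $|a|>0$. Write $|a|=\omega^{\xi_1}+\cdots+\omega^{\xi_s}$ with $\xi_1\ge\cdots\ge\xi_s$. Let $\alpha_i$ be the sum of the first $i$ terms, with $\alpha_0=0$. Let $X$ be the set of slow nodes of $X_a$, and let $\lambda(x)$ be the ordinal denoted by the label of $x\in X$. The parts are $\{0\}$ and

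$$P_i=\{x\in X\mid\alpha_{i-1}\le\lambda(x)<\alpha_i\},\qquad1\le i\le s.$$

The part of a node can be computed by comparing its label with finitely many fixed notations $\le_O a$. Form $\mathcal L$ from the criteria $\mathbf{Ex}_b$ with $|b|<|a|$.

Fix a finite colouring $\chi$ of $X$. For a choice $v$ of colours for $P_1,\ldots,P_i$, let $Y_v$ consist of the nodes of these parts which have the chosen colours.

*Claim.* If $0\le i\le s$, $x\in X$ and $\lambda(x)\ge\alpha_i$, then $x\in D_{\alpha_i}(Y_v)$ for some choice $v$ for $P_1,\ldots,P_i$.

For $i=0$ there is nothing to prove. Let $i>0$. By $(*)$ and induction on $\delta<\omega^{\xi_i}$, every $y\in X$ with $\lambda(y)=\alpha_{i-1}+\delta$ lies in $P_i^{(\delta)}$. Another use of $(*)$ gives $x\in D_{\omega^{\xi_i}}(P_i)$.

For each $y\in P_i$, the claim for $i-1$ supplies a choice $v(y)$. Divide $P_i$ according to the finitely many values of $(v(y),\chi(y))$. By Lemma 5, $x\in D_{\omega^{\xi_i}}(Z)$ for one of the resulting sets $Z$. Its value is a choice $v$ for $P_1,\ldots,P_i$, and $Z\subseteq Y_v^{(\alpha_{i-1})}$. Thus for every $\delta<\omega^{\xi_i}$, the node $x$ is an accumulation point of

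$$Z^{(\delta)}\subseteq Y_v^{(\alpha_{i-1}+\delta)}.$$

Hence $x\in D_{\alpha_i}(Y_v)$, and the claim follows.

Apply the claim to the root with $i=s$. Then $Y=Y_v\cup\{0\}$ is a $\chi$-selection with $Y^{(|a|)}\ne\emptyset$. By Lemma 4 no member of $\mathcal L$ contains $Y$. So Lemma 3 applies, and both (b) and (c) of Lemma 2 apply to the resulting tame set.

(c) Let $X$ be the set of all slow good nodes. By $(*)$, $X^{(\gamma)}=X$ for every $\gamma$. Suppose $X\subseteq Z_1\cup\cdots\cup Z_s$ with $Z_j\in\mathbf{Ex}_{b_j}$. Choose $\xi$ with $\omega^\xi>|b_j|+1$ for all $j$. By Lemma 5 the root lies in some $D_{\omega^\xi}(Z_j)$. Then $Z_j^{(|b_j|+1)}\ne\emptyset$, contrary to Lemma 4. So the last assertion of Lemma 3 applies to $X$ and the family of these finite unions.

(d) Divide $X_{\underline n}$ into $n+1$ parts according to the label. Let $\mathcal L$ consist of the unions of $n$ classes formed from **MCoLearn**. Suppose that, for some finite colouring $\chi$, every $\chi$-selection is covered by such a union.

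There are finitely many selections. Fix a cover for each, and apply Lemma 6 to all the classes in these covers. The resulting path has one node in each part, so it lies within one selection. The $n$ classes covering that selection contain at most one node of the path each. This is impossible, since the path has $n+1$ nodes. So Lemma 3 applies.

(e) The paths of Lemma 6 all lie in $X_a$. Taking $n=s$ there, we see that $s$ classes from **MCoLearn** never cover $X_a$. Apply the last assertion of Lemma 3. ∎

The number of classes in (d) cannot be raised. Sorting functions by the number of mind changes made on them divides any class in $\mathbf{Min}_\varphi\mathbf{Ex}_n$ into $n+1$ classes in $\mathbf{Min}_\varphi\mathbf{FIN}\subseteq\mathbf{MCoLearn}$.

### 4.3 The Exact Bound on Translations

The next construction is a quantitative form of Freivalds' diagonalization against minimal identification [Fre75]. Each program $p$ is preceded by $\kappa(p)$ copies of itself, any of which may be left incomplete.

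**Lemma 7** *Let $\kappa$ be recursive, and put $\mathrm{start}(p)=\sum_{q<p}(\kappa(q)+1)$.*

(a) *For every $\Sigma_2$ set $W$ of pairs there is a numbering $\psi$ with $\psi_{\mathrm{start}(p)+\kappa(p)}=\varphi_p$ for all $p$, such that for $f\in\mathcal R$ and $p=\mathrm{MinProg}_\varphi(f)$,*

$$\mathrm{MinProg}_\psi(f)=\mathrm{start}(p)+\min\{j\mid j=\kappa(p)\text{ or }(p,j)\notin W\}.$$

(b) *Let $E(p)$ be uniformly r.e. sets with $\mathrm{card}(E(p))\le\kappa(p)$. Then $W$ can be chosen so that, for every $f\in\mathcal R$, no $\mathbf M_i$ with $i\in E(\mathrm{MinProg}_\varphi(f))$ converges on $f$ to $\mathrm{MinProg}_\psi(f)$.*

PROOF. (a) Choose uniformly r.e. sets $V_{p,j}$ which are infinite exactly when $(p,j)\notin W$. For $j<\kappa(p)$, let $\psi_{\mathrm{start}(p)+j}(x)=\varphi_p(x)$ if $V_{p,j}$ has more than $x$ elements, and leave it undefined otherwise. This function is $\varphi_p$ if $(p,j)\notin W$, and is finite otherwise. For $j=\kappa(p)$ use $\varphi_p$ itself. The formula follows.

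(b) Put $(p,j)$ in $W$ if there are $i\in E(p)$ and $n$ such that $\mathbf M_i(\varphi_p[n'])=\mathrm{start}(p)+j$ for all $n'\ge n$ for which $\varphi_p[n']$ is defined. This is a $\Sigma_2$ condition.

Let $p=\mathrm{MinProg}_\varphi(f)$, and let $j$ be the minimum in (a). If $j<\kappa(p)$, then $(p,j)\notin W$, which is the assertion. If $j=\kappa(p)$, then each of the $\kappa(p)$ earlier copies is the limit on $f$ of a machine from $E(p)$. No machine from $E(p)$ is left to converge to the last copy. ∎

**Theorem 2** *Let $g$ be a bound with $g(n)/n\to\infty$. Then some $g$-bounded numbering $\psi$ satisfies $\mathbf{Min}_\psi\mathbf{Ex}=\mathbf{FINITE}$.*

PROOF. We cannot assume that $g(n)/n$ is monotone or tends to infinity at a recursive rate. Put $\kappa(0)=0$ and, for $p\ge1$,

$$\kappa(p)=\min\left\{\left\lfloor\sqrt{g(j)/j}\right\rfloor\ \middle|\ \sqrt p\le j\le p\right\}.$$

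Then $\kappa$ is recursive and tends to infinity. Apply Lemma 7(b) with $E(p)=\{i\mid i<\kappa(p)\}$. Each $i$ lies in almost every $E(p)$. So each $\mathbf M_i$ finds minimal $\psi$-programs for only finitely many functions.

It remains to show that $\psi$ is $g$-bounded. Any numbering has a translation $h$ into $\varphi$ with $h(i)\le ci$ for some integer $c\ge1$ and all $i\ge1$. Then $i\mapsto\mathrm{start}(h(i))+\kappa(h(i))$ is a translation into $\psi$.

Let $i\ge c$. For $1\le p<i$ we have $\kappa(p)\le\sqrt{g(i)/p}$. For $i\le p\le ci$ we have $\sqrt p\le i\le p$, and hence $\kappa(p)\le g(i)/i$. So the translation of $i$ is less than

$$\sum_{p\le ci}(\kappa(p)+1)\le2\sqrt{i\,g(i)}+c\,g(i)+(ci+1)\le(2c+2)\,g(i).$$

A larger constant also covers the finitely many $i<c$. ∎

Theorems 1 and 2 together give a dichotomy. We read $\mathbf{Min}_\psi\mathbf{FINITE}$ as **FINITE**.

**Corollary 1** *For a bound $g$ the following are equivalent.*

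(i) *$\liminf g(n)/n<\infty$.*

(ii) *For every $g$-bounded $\psi$, $\mathbf{Min}_\psi\mathbf{Ex}$ contains an infinite class.*

(iii) *Let $\mathbf I,\mathbf J$ be among $\mathbf{FINITE}$, $\mathbf{CoLearn}$, $\mathbf{Ex}$ and the $\mathbf{Ex}_a$, with $\le_O$-comparable notations if both are of the last kind. Then either $\mathbf{Min}_\eta\mathbf I\subseteq\mathbf{Min}_\eta\mathbf J$ follows from (1), or a single class lies in $\mathbf{Min}_\psi\mathbf I$ for every $g$-bounded $\psi$ and in $\mathbf{Min}_\eta\mathbf J$ for no Gödel numbering $\eta$.*

PROOF. Clearly (iii) implies (ii), and Theorem 2 shows that (ii) implies (i). Assume (i), and consider a pair not covered by (1).

If $\mathbf J=\mathbf{FINITE}$, use Theorem 1(a). If $\mathbf J=\mathbf{Ex}_b$, use part (b) when $\mathbf I=\mathbf{Ex}_a$, and part (c) when $\mathbf I$ is **CoLearn** or **Ex**. If $\mathbf J=\mathbf{CoLearn}$, use part (d) with $n=1$. ∎

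### 4.4 The Classes Identifiable in Every Kolmogorov Numbering

We first show that no single Kolmogorov numbering represents all of them.

**Theorem 3** *For every Kolmogorov numbering $\psi$ there is a Kolmogorov numbering $\psi'$ with $\mathbf{Min}_\psi\mathbf{FIN}\not\subseteq\mathbf{Min}_{\psi'}\mathbf{Ex}$.*

PROOF. Use the tree of Section 4.1 for $g(n)=n+1$, and let $\psi=\psi^r$. The colouring $\chi_r$ divides the good children of the root into $K=K_r$ classes. Each is in $\mathbf{Min}_\psi\mathbf{FIN}$: on seeing the nonzero value $k$, output the element of $L_r(k)$ in the appropriate fixed position.

Read labels as codes of $K$-tuples of machine indices. Let $E(p)$ consist of the indices coded by the label of the first nonzero value of $\varphi_p$, and be empty if no such label is found. Lemma 7(b), with $\kappa$ constantly $K$, gives a Kolmogorov numbering $\psi'$.

Suppose $\mathbf M_{i_1},\ldots,\mathbf M_{i_K}$ identified the $K$ classes by minimal $\psi'$-programs. By Lemma 1, the root has a good child whose label codes $(i_1,\ldots,i_K)$. All $K$ machines fail on this child, a contradiction. ∎

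For the characterization we need to count nearly minimal programs. The analogous bound for strings is classical [Cha76]. We adapt it to total functions with the argument on trees of bounded width that goes back to Meyer (see [Lov69]) and [Cha76].

**Lemma 8** *For every numbering $\beta$ and every $c\ge1$ there is a $K$ such that each $f\in\mathcal R$ has at most $K$ programs in $\beta$ below $c(\mathrm{MinProg}_\varphi(f)+1)$.*

PROOF. For $l,u\in N$, enumerate the set $T_{l,u}$ of sequences $\sigma$ such that $\sigma\subseteq\beta_i$ for at least $4^u$ indices $i<2^{l+2u}$. Incomparable sequences use disjoint sets of indices. So every antichain in $T_{l,u}$ has at most $2^l$ elements.

During the enumeration keep a list of pairwise incomparable sequences. When $\sigma$ appears, do nothing if it is a prefix of an entry. If it properly extends an entry, replace that entry by $\sigma$. Otherwise append $\sigma$. The list never has more than $2^l$ entries.

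For $j<2^l$, give the union of the successive entries in position $j$ the index $2^u(2(2^l+j)+1)$. This index determines $l,u,j$ and is less than $2^{l+u+2}$. With the empty function at index $0$, we obtain a numbering.

If all prefixes of $f$ lie in $T_{l,u}$, then one of these unions contains infinitely many of them, and so equals $f$. Write $p=\mathrm{MinProg}_\varphi(f)$. In this case $p+1\le c'2^{l+u}$, where $c'$ is independent of $f,l,u$.

Now suppose $f$ has at least $4^u$ programs in $\beta$ below $c(p+1)$. Then $4^u\le c(p+1)$, so we can choose $l\in N$ with $c(p+1)\le2^{l+2u}<2c(p+1)$. All prefixes of $f$ lie in $T_{l,u}$. Therefore

$$p+1\le c'2^{l+u}<2cc'(p+1)/2^u.$$

Thus $2^u<2cc'$, which bounds $u$ independently of $f$. ∎

Call a set $B$ *recursive on $A$* if some partial recursive function is defined throughout $A$ and agrees there with the characteristic function of $B$. Define *$\emptyset'$-recursive on $A$* in the same way, with oracle $\emptyset'$.

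**Theorem 4** *Let $\mathcal C\subseteq\mathcal R$ and $A=\{\mathrm{MinProg}_\varphi(f)\mid f\in\mathcal C\}$.*

(a) *Let $\mathbf I$ be $\mathbf{FIN}$ or $\mathbf{CoLearn}$. Then $\mathcal C\in\mathbf{All}\,\mathbf I$ if and only if $\mathcal C\in\mathbf{Min}_\varphi\mathbf I$ and every $\Sigma_2$ set is recursive on $A$.*

(b) *$\mathcal C\in\mathbf{All}\,\mathbf{Ex}$ if and only if $\mathcal C\in\mathbf{Min}_\varphi\mathbf{Ex}$ and every $\Sigma_2$ set is $\emptyset'$-recursive on $A$.*

PROOF. *Necessity.* Identifiability in $\varphi$ is immediate. Let $B$ be $\Sigma_2$. Lemma 7(a), with $\kappa$ constantly $1$, gives a Kolmogorov numbering $\psi$ such that, for $p\in A$, the minimal $\psi$-program for $\varphi_p$ is $2p+1$ if $p\in B$ and $2p$ otherwise.

Given $p\in A$, run on $\varphi_p$ a learner of minimal $\psi$-programs for $\mathcal C$. For **FIN**, wait for its conjecture. For **CoLearn**, wait until one of $2p,2p+1$ is erased. For **Ex**, use $\emptyset'$ to find a point after which its output does not change. In each case we find out whether $p\in B$.

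*Sufficiency.* Let $\psi$ be a Kolmogorov numbering. For $p\in A$ write $q(p)=\mathrm{MinProg}_\psi(\varphi_p)$. Choose an integer $c$ with $q(p)<c(p+1)$ and $p<c(q(p)+1)$ for all $p\in A$. Below, *effective* means partial recursive in (a), and partial $\emptyset'$-recursive in (b).

*Step 1.* We find a constant $K$ and an effective $\ell$ such that, for each $p\in A$, $q(p)=\ell(p,j)$ for some $j<K$.

In case (b), take $K$ from Lemma 8 for $\psi$ and $c$. With oracle $\emptyset'$, search for $n$ such that $\varphi_p[n]$ is defined and at most $K$ indices $i<c(p+1)$ satisfy $\varphi_p[n]\subseteq\psi_i$. For $p\in A$ the search succeeds, because every incorrect program fails to extend all sufficiently long prefixes. Let $\ell(p,0),\ell(p,1),\ldots$ list these indices. The list includes $q(p)$.

In case (a), by (1) some machine $\mathbf M$ co-learns minimal $\varphi$-programs on $\mathcal C$. For $m\ge1$ and a partial function $\zeta$, let $\tau_m(\zeta)$ be the shortest sequence $\sigma\subseteq\zeta$ on which $\mathbf M$ erases all but at most one of the numbers below $2^m$. Let $\pi_m(\zeta)$ be the remaining number. Either may be undefined, and both are partial recursive in $m$ and a program for $\zeta$. Define a numbering $\beta$ by

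$$\beta_{c2^m+i}=\varphi_{\pi_m(\psi_i)}\qquad(m\ge1,\ i<c2^m),$$

using the empty function in all remaining or undefined cases.

Given $p$, let $m\ge1$ be least with $p<2^m$. Let $\ell(p,0),\ell(p,1),\ldots$ enumerate without repetitions the indices $i<c2^m$ with $\tau_m(\varphi_p)\subseteq\psi_i$.

For $p\in A$ this list contains $q(p)$. Every $i$ in it satisfies $\pi_m(\psi_i)=\pi_m(\varphi_p)=p$. So $c2^m+i$ is a $\beta$-program for $\varphi_p$, and it is below $c2^{m+1}\le4c(p+1)$. Lemma 8, for $\beta$ and $4c$, bounds the length of the list by a constant $K$.

*Step 2.* We find an effective $\theta$ which agrees with $q$ on $A$. Inequality of partial recursive functions is a $\Sigma_2$ relation on programs, and the graph of $\ell$ is $\Sigma_2$. So for $j<K$ the following sets are $\Sigma_2$:

$$U_j=\{p\mid\ell(p,j)\text{ is defined and }\psi_{\ell(p,j)}\ne\varphi_p\},$$

$$V_j=\{p\mid\ell(p,j)\text{ is defined and }(\forall i<\ell(p,j))[\psi_i\ne\varphi_p]\}.$$

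For $p\in A$, we have $\ell(p,j)=q(p)$ exactly when $p\in V_j-U_j$. By hypothesis, these $2K$ sets can be decided effectively on $A$. Let $\theta(p)=\ell(p,j)$ for the least such $j$.

*Step 3.* We convert a learner $\mathbf M$ of minimal $\varphi$-programs into one for $\psi$.

For **FIN**, apply $\theta$ to the conjecture of $\mathbf M$.

For **Ex**, take a total recursive $\theta^*$ with $\lim_n\theta^*(p,n)=\theta(p)$ whenever $\theta(p)$ is defined. Once $\mathbf M$ has begun to conjecture, output $\theta^*(\mathbf M(f[n]),n)$.

For **CoLearn**, erase $i$ once every $p'<c(i+1)$ either has been erased by $\mathbf M$, or has been found to have $\theta(p')$ defined and different from $i$. Consider input $\varphi_p$ with $p\in A$. If $i=q(p)$, then $p<c(i+1)$, and $p'=p$ meets neither condition. So $i$ is never erased. If $i\ne q(p)$, then $p$ meets the second condition and every other $p'$ eventually meets the first. So $i$ is erased. ∎

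Some Kolmogorov numberings allow minimal identification of an infinite r.e. class [Fre91, FJ95]. No one such class works for all of them.

**Corollary 2** *$\mathbf{All}\,\mathbf{Ex}$ contains no infinite r.e. class.*

PROOF. Suppose $\mathcal C$ is such a class. Taking the limits of a learner on an enumeration of $\mathcal C$ shows that the infinite set $A$ of Theorem 4 is r.e. in $\emptyset'$. Let $p_0,p_1,\ldots$ be a one-to-one $\emptyset'$-recursive enumeration of $A$. The set $\{p_i\mid i\in\emptyset''\}$ is $\Sigma_2$. By Theorem 4 it is $\emptyset'$-recursive on $A$. This makes $\emptyset''$ recursive in $\emptyset'$, a contradiction. ∎
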